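\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Om}{\Omega}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\clip}{\operatorname{clip}}

\title{Neural Operators with Bounded-Overlap Bases: How Far Finite Elements Can Be Improved for the Fisher--KPP Equation}
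\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural operator built from a finite element method has a sparse output layer: at most $K$ of its $N$ basis functions are nonzero at any point.
For $P_r$ elements in dimension $d$, this overlap is $K=\binom{r+d}{d}$ and the nominal error is $N^{-(r+1)/d}$.
Two questions follow.
First, can another basis with the same overlap converge faster?
Second, how large can the gain be?
We study them for the worst-case $L^2$ error of the Dirichlet Fisher--KPP solution operator on the unit cube at a fixed time.
The initial data range over any class of $[0,1]$-valued functions that contains the small multiples of every smooth nonnegative bump.
If the supports are localized as on a shape-regular mesh, the rate cannot be improved.
If the supports are arbitrary, one-dimensional hat functions can be improved by exactly one logarithm: the optimal error with overlap two is of order $N^{-2}/\log N$.
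For every other pair $d,r\ge1$, the exponent itself can be improved, using ReLU basis networks that each have polylogarithmic size.
Notably, in one dimension overlap $K\ge3$ permits the error $O(N^{-K-1/9})$, which beats splines of order $K$, while no basis has order above $\lfloor (K+1)^2/4\rfloor$.
The optimal exponent remains open except when $d=r=1$.
\end{abstract}

\section{Introduction}
Many neural operators write the solution of a PDE as a combination of $N$ basis functions, with coefficients computed from the input by a network \cite{chen,lu}.
The basis is usually global.
Finite elements offer a sparse alternative, in which only a bounded number of basis functions are nonzero at each point.
We call this number the overlap.
It is the number of coefficients that have to be read to evaluate a prediction at one point.
Trainable hat functions were used in this way in \cite{fern}.

Zhang \cite{zhang} recently derived a complete neural operator from a finite element discretization of the Fisher--KPP equation on $[0,1]^d$.
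With second-order accurate $P_1$ elements, Theorem~1 of that paper reaches accuracy $\varepsilon$ with $N\sim\varepsilon^{-d/2}$ basis networks of overlap $d+1$.
Its Theorem~3 uses small supports and bounded overlap to control the error of approximate basis networks.
A trainable basis, however, does not have to remain a finite element basis.
This suggests the question studied here: how far can $N$ be reduced without increasing the overlap?

Existing theory does not appear to answer this question.
Upper bounds for parabolic solution operators are given in \cite{lmk,furuya,schaeffer}, and parameter lower bounds for classes of operators or of governing laws in \cite{ls,schaeffer}.
Lower bounds on $N$ are usually obtained from the best approximation by arbitrary linear spaces \cite{lmk}.
Such bounds ignore the overlap, and for our problem they decay faster than every power of $N$.
Classical spline theory points toward the optimality of finite elements.
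If the integer shifts of a single function have approximation order $K$, then that function cannot be supported in an interval shorter than $K$, and B-splines attain this length \cite{strangfix,moms}.
That statement depends on shift invariance.
Without it, the problem resembles the design of lookup tables \cite{tables} and of static linear data structures \cite{dgw}, where one stored number may serve many distant queries.

We decide, for every dimension $d\ge1$ and degree $r\ge1$, whether the finite element exponent $(r+1)/d$ is optimal at the finite element overlap $K=\binom{r+d}{d}$.
It is optimal if and only if $d=r=1$.
Even in that case a logarithm can be gained, and we prove that nothing more can.
The table lists our bounds, up to constants, for the smallest worst-case $L^2$ error with $N$ basis functions.
They hold at a fixed time, for Dirichlet conditions, and for any class of $[0,1]$-valued data containing the small multiples of every smooth nonnegative bump (Assumption~\ref{ass_data}).
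Here ``localized'' means that the $d$-th powers of the support diameters have a bounded sum.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Supports & Case & Lower bound & Upper bound\\ \hline
localized & all $d,r$ & $N^{-(r+1)/d}$ & \\ \hline
arbitrary & $d=1$, $K=2$ & $N^{-2}/\log N$ & $N^{-2}/\log N$\\ \hline
arbitrary & $d=1$, $K=3$ & $N^{-4}$ & $N^{-3-1/9}$\\ \hline
arbitrary & $d=1$, $K\ge4$ & $(N\log N)^{-\lfloor (K+1)^2/4\rfloor}$ & $N^{-K-1/9}$\\ \hline
arbitrary & $d\ge2$, $r\ge1$ & $N^{-K(r+1)}$ & $N^{-(r+1)/d-\theta_{d,r}}$, $\theta_{d,r}>0$\\ \hline
\end{tabular}
\end{center}

Consequently, the count $N\sim\varepsilon^{-d/2}$ of \cite{zhang} is optimal among localized bases of overlap $d+1$.
Among all bases of that overlap, it can be lowered to exactly the order $(\varepsilon\log(1/\varepsilon))^{-1/2}$ when $d=1$, and by a power of $\varepsilon$ when $d\ge2$.
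The lower bounds allow any encoder and any coefficient map.
The constructions work for all sufficiently smooth functions.
All results concern the basis; we do not reduce the hidden layers of the coefficient network.

The main idea is to study the zeros of the interpolation remainder.
In one dimension, $K$ independent coefficient functionals annihilate a polynomial of degree at most $K$, and they are most useful near its clustered zeros.
For the upper bound, we perturb Abel--Gontcharoff interpolation \cite{davis} so that a nearly double zero can be placed between grid points without storing more coefficients.
For the lower bound, we show that each cluster of zeros lies near a zero of a Wronskian determined by only some of the functionals.
The Loomis--Whitney inequality then limits the number of clusters.
Sorting points by their distances to the zeros is familiar from Sprind\v{z}uk's work on Mahler's problem \cite{sprindzuk}, and the use of Wronskians to control zeros is classical \cite{vvdp}.
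In higher dimensions we combine a coarse table, as in \cite{tables}, with multistage quantization \cite{juang}.

Section~\ref{sec_prelim} fixes the notation and recalls two inequalities.
Section~\ref{sec_method} constructs the new bases.
Section~\ref{sec_kpp} proves the lower bounds and the operator approximation results for Fisher--KPP.
The PDE estimates and the network size bound are proved in Appendix~\ref{sec_appendix}.

\section{Preliminary}\label{sec_prelim}
Let $\Om=[0,1]^d$.
The size of a ReLU network counts its nonzero weights and biases.
We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ when both inequalities hold.
Constants may depend on the dimension, degree, overlap, terminal time and data class, but not on $N$, $\varepsilon$ or the basis.
Statements about rates are for all sufficiently large $N$.
We use two known results.

\begin{lemma}[Sublevel sets; see \cite{ccw}]\label{lem_sublevel}
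Let $l\ge1$, and let $u$ be a real $C^l$ function on an interval with $|u^{(l)}|\ge c>0$.
Then $|\{|u|\le\eta\}|\le C_l(\eta/c)^{1/l}$ for every $\eta>0$.
\end{lemma}

\begin{lemma}[Loomis--Whitney \cite{lw}]\label{lem_lw}
Let $j\ge1$.
If the members of a finite family of $(j+1)$-element sets have $\nu$ distinct $j$-element subsets in total, then the family has at most $\nu^{(j+1)/j}$ members.
\end{lemma}

To obtain this form, list each set in increasing order and apply the inequality $|F|^j\le\prod_{i=1}^{j+1}|\pi_iF|$, where $\pi_i$ deletes the $i$-th coordinate.

\subsection{Neural operator and overlap}
Let $G:\calA\to L^2(\Om)$ be an operator with bounded range.
We consider approximations
\begin{equation}\label{eq_operator}
 \calG(v_0)(x)=\sum_{j=1}^N c_j(v_0)\Phi_j(x),
\end{equation}
where the $\Phi_j$ are square-integrable functions defined at every point.
They need not be linearly independent.

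\begin{definition}
The active set of $\Phi=(\Phi_1,\dots,\Phi_N)$ at $x$ is $S(x):=\{j:\Phi_j(x)\ne0\}$.
The family has overlap at most $K$ if $|S(x)|\le K$ for all $x\in\Om$.
It is $\Lambda$-localized if $\sum_j(\diam\{\Phi_j\ne0\})^d\le\Lambda$.
We set
\[
 \err(\Phi):=\sup_{v_0\in\calA}\dist_{L^2(\Om)}\bigl(G(v_0),\Span\Phi\bigr),
 \qquad E_K(N):=\inf_\Phi\err(\Phi),
\]
where the infimum is over families of at most $N$ functions with overlap at most $K$.
\end{definition}

Every operator \eqref{eq_operator} has worst-case error at least $\err(\Phi)$.
The Lagrange $P_r$ basis on a conforming shape-regular mesh has overlap at most $\binom{r+d}{d}$ and is $\Lambda$-localized with $\Lambda$ independent of the mesh size.
The basis networks in \cite[Theorem~3]{zhang} are also uniformly localized and have bounded overlap.

\section{Methodology}\label{sec_method}
This section does not use the PDE.
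Let $\calC^k$ denote the functions in $C^k(\R^d)$ whose derivatives of orders $0,\dots,k$ are bounded by one.
Each construction first fixes a list of linear functionals $c_j(f)$, which we call the stored coefficients.
For each $x$, it then selects $K$ of them and combines them with weights.
Neither the selection nor the weights depend on $f$.
Defining $\Phi_j(x)$ to be the weight of $c_j$, and zero if $c_j$ is not selected, gives a family of overlap at most $K$.

\subsection{Overlap two in one dimension}
The remainder of linear interpolation between $z_1$ and $z_2$ is proportional to $(x-z_1)(z_2-x)$.
We correct the stored values for one fixed value of this product, and let each $x$ choose among many pairs of nodes.

\begin{proposition}\label{prop_two}
There is a family of at most $N$ functions on $[0,1]$, with overlap at most two, that approximates every $f\in\calC^3$ in $L^2(0,1)$ with error $\lesssim N^{-2}/\log N$.
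\end{proposition}

\begin{proof}
Let $h=1/n$, $R=n^{1/4}$ and $J=\lfloor\sqrt R\rfloor-1$, with $n$ large.
The left nodes are $ih$ for integers $-J\le i\le n$.
The right nodes are $(j+U_j)h$ for integers $0\le j\le n+R$, where the $U_j$ are independent and uniform on $[0,1]$.
At each of these $O(n)$ nodes $z$ we store
\[
 c_z(f):=f(z)-\tfrac12Rh^2f''(z).
\]
Suppose $z_1<x<z_2$ and $z_2-z_1\lesssim Rh$, and let $\lambda_1,\lambda_2$ be the linear interpolation weights at $x$.
Taylor expansion about $x$ gives
\begin{equation}\label{eq_two}
 \lambda_1c_{z_1}(f)+\lambda_2c_{z_2}(f)-f(x)
 =\tfrac12f''(x)\bigl[(x-z_1)(z_2-x)-Rh^2\bigr]+O(R^3h^3).
\end{equation}

Fix $x\in[0,1]$ and put $\xi=x/h$.
For $k=1,\dots,J$, define
\[
 u_k=\xi-\lfloor\xi\rfloor+k\in[k,k+1),\qquad t_k=\xi+R/u_k,\qquad j_k=\lfloor t_k\rfloor.
\]
The $k$-th candidate pair is $z_1=(\lfloor\xi\rfloor-k)h$ and $z_2=(j_k+U_{j_k})h$.
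It satisfies the conditions for \eqref{eq_two}, because $\sqrt R\le R/u_k\le R$.
The bracket in \eqref{eq_two} equals $h^2u_k(j_k+U_{j_k}-t_k)$.
We select the first $k$ that attains
\[
 Y(x):=\min_{1\le k\le J}u_k|j_k+U_{j_k}-t_k|\le2.
\]

For $k<J$ we have $t_k-t_{k+1}=R/(u_ku_{k+1})\ge R/(J+1)^2\ge1$.
Hence the indices $j_k$ are distinct, and the $J$ terms in the minimum are independent.
For $0<s\le2$, the $k$-th term is at most $s$ with probability at least $\min\{1,s/u_k\}\ge s/(k+1)$.
With $L=\sum_{k=1}^J(k+1)^{-1}\sim\log n$, it follows that
\[
 \mathbb P(Y(x)>s)\le e^{-sL},\qquad \mathbb E\,Y(x)^2\le2/L^2.
\]
By Fubini's theorem, one choice of the $U_j$ satisfies $\|Y\|_{L^2}^2\le2/L^2$.
This choice does not depend on $f$.
By \eqref{eq_two}, the error is $\lesssim n^{-2}/\log n+n^{-9/4}$.
\end{proof}

\subsection{Overlap three or more in one dimension}
Fix $K\ge3$.
For a small parameter $\sigma$, consider the following $K$ interpolation data of a function $F$:
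\begin{equation}\label{eq_data}
 \begin{gathered}
 F^{(i)}(0)\quad(0\le i\le K-4),\qquad F(K),\\
 (F'+a_1\sigma F)(K-1),\qquad (F''+a_2\sigma F'+a_3\sigma^2F)(K-2).
 \end{gathered}
\end{equation}
The first group is empty when $K=3$.
Put $\omega(y):=y^{K-3}(y-K)$.
At $\sigma=0$, all the data of $\omega(y)y^2$ vanish.
We choose the constants so that the double zero of the factor $y^2$ moves by about $\sigma$ but splits by only $O(|\sigma|^{3/2})$.

\begin{lemma}[A movable double zero]\label{lem_double}
There are rational numbers $a_1,a_2,a_3$, a number $\sigma_0>0$ and a choice of sign such that the following hold for $0\le\pm\sigma\le\sigma_0$.
\begin{enumerate}[label=(\roman*)]
\item The data \eqref{eq_data} determine a unique interpolant $I_\sigma F$ of degree at most $K-1$. The map from the data to its coefficients is bounded uniformly in $\sigma$.
\item We have $y^K-I_\sigma(y^K)=\omega Q_\sigma$ with $Q_\sigma$ a monic quadratic. Moreover, there is a real $C^1$ function $\rho$ with $\rho(0)=0$ and
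\begin{equation}\label{eq_rho}
 \rho'(\sigma)=1+O(|\sigma|^{1/2}),\qquad
 |Q_\sigma(\rho(\sigma))|\lesssim\sigma^4,\qquad
 |Q_\sigma'(\rho(\sigma))|\lesssim|\sigma|^{3/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
A polynomial of degree at most $K-1$ whose first $K-2$ data vanish has the form $P=\omega\cdot(by+c)$.
Direct differentiation gives
\[
 \frac{P'(K-1)}{\omega(K-1)}=-b-\frac{2c}{K-1},\qquad
 \frac{P''(K-2)}{\omega(K-2)}=-b-\frac{2(K-3)c}{(K-2)^2}.
\]
Since $(K-1)(K-3)\ne(K-2)^2$, these both vanish only if $b=c=0$.
This proves (i) at $\sigma=0$, and by continuity for small $\sigma$, whatever the constants $a_i$ are.

Define
\[
 \alpha(\sigma):=\frac{(K-1)\sigma}{K-1+\sigma},\qquad
 P_\sigma(y):=\omega(y)\bigl(y-\alpha(\sigma)\bigr)^2.
\]
The first $K-2$ data of $P_\sigma$ vanish.
Also,
\[
 \frac{P_\sigma'(K-1)}{P_\sigma(K-1)}=-\frac2{K-1}+\frac2{K-1-\alpha(\sigma)}=\frac{2\sigma}{(K-1)^2},
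\]
so the next datum vanishes if $a_1=-2/(K-1)^2$.

The last datum of $P_\sigma$ is a rational function of $\sigma$.
It vanishes at $\sigma=0$, because $P_0=y^K-Ky^{K-1}$ has $P_0''(K-2)=0$.
Its Taylor coefficient of order one is $a_2P_0'(K-2)$ plus a rational number.
Its coefficient of order two is $a_3P_0(K-2)$ plus terms that do not involve $a_3$.
We have
\[
 P_0'(K-2)=-K(K-2)^{K-2}\ne0,\qquad P_0(K-2)=-2(K-2)^{K-1}\ne0.
\]
Thus we can choose rational $a_2$, and then rational $a_3$, so that the last datum is $O(\sigma^3)$.

Since $P_\sigma$ is monic of degree $K$, we have $y^K-I_\sigma(y^K)=P_\sigma-I_\sigma P_\sigma$.
By (i), $I_\sigma P_\sigma$ is $\omega$ times an affine function with coefficients $O(\sigma^3)$.
Completing the square gives
\[
 Q_\sigma(y)=\bigl(y-\beta(\sigma)\bigr)^2-\Gamma(\sigma),\qquad
 \beta(\sigma)=\sigma+O(\sigma^2),\qquad \Gamma(\sigma)=\gamma_3\sigma^3+O(\sigma^4),
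\]
where $\beta$ and $\Gamma$ are rational functions with rational coefficients.
If $\gamma_3\ne0$, choose the sign so that $\gamma_3\sigma\ge0$ and put $\rho=\beta+\sqrt\Gamma$.
If $\gamma_3=0$, choose either sign and put $\rho=\beta$.
In both cases \eqref{eq_rho} holds.
\end{proof}

For example, $K=3$ gives $(a_1,a_2,a_3)=(-\frac12,-\frac43,-\frac13)$ and $\gamma_3=\frac76$.
In the next proof, the spacing of the interpolation nodes controls $\sigma$, while the stored coefficients stay the same.

\begin{proposition}\label{prop_three}
Let $K\ge3$.
There is a family of at most $N$ functions on $[0,1]$, with overlap at most $K$, that approximates every $f\in\calC^{K+1}$ uniformly with error $\lesssim N^{-K-1/9}$.
The functions and the coefficients are bounded independently of $N$.
\end{proposition}

\begin{proof}
Let $h=1/n$, $m=\lceil n^{2/9}\rceil$, $H=mh$ and $\tau=\pm1/m$, with the sign from Lemma~\ref{lem_double}.
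At each node $t=jh$, $-3\le j\le n+3+2Km$, we store
\begin{equation}\label{eq_stored}
 \begin{gathered}
 H^if^{(i)}(t)\quad(0\le i\le K-4),\qquad f(t),\\
 Hf'(t)+a_1\tau f(t),\qquad H^2f''(t)+a_2\tau Hf'(t)+a_3\tau^2f(t).
 \end{gathered}
\end{equation}
These are $O(n)$ bounded numbers.
For integers $z\in[-3,n+3]$ and $q\in[m,2m]$, set
\[
 F(y):=f\bigl(h(z+qy)\bigr),\qquad \sigma_q:=\tau q/m.
\]
With $\sigma=\sigma_q$, each datum in \eqref{eq_data} is a power of $q/m$ times one of the numbers \eqref{eq_stored}.
Therefore $I_{\sigma_q}F(y)$ is a combination of $K$ stored coefficients, with bounded weights when $|y|\le1$.

We now select $z$ and $q$ for a given $x\in[0,1]$.
Put $\xi=x/h$, and choose $z$ with $\pm(\xi-z)\in[2,3)$.
By \eqref{eq_rho}, the function $\varphi(q):=q\rho(\sigma_q)$ satisfies
\[
 \varphi(m)=\pm1+O(m^{-1/2}),\qquad \varphi(2m)=\pm4+O(m^{-1/2}),\qquad
 |\varphi(q+1)-\varphi(q)|\lesssim m^{-1}.
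\]
Hence some integer $q\in[m,2m]$ satisfies $|\varphi(q)-(\xi-z)|\lesssim m^{-1}$.
Fix a measurable choice, and write $\sigma=\sigma_q$ and $y=(\xi-z)/q$.
Then $F(y)=f(x)$, $|y|\le3/m$ and $|y-\rho(\sigma)|\lesssim m^{-2}$.
Expanding $Q_\sigma$ about $\rho(\sigma)$ and using \eqref{eq_rho}, we obtain
\[
 |Q_\sigma(y)|\lesssim m^{-4}+m^{-3/2}m^{-2},\qquad
 |\omega(y)Q_\sigma(y)|\lesssim m^{-K-1/2}.
\]

It remains to estimate the error.
Let $R$ be the remainder of the degree-$K$ Taylor expansion of $F$ at zero, and let $\lambda=F^{(K)}(0)/K!=O(H^K)$.
Then
\[
 F-I_\sigma F=\lambda\omega Q_\sigma+R-I_\sigma R.
\]
The data of $R$ are $O(H^{K+1})$, and those at zero vanish.
Thus $I_\sigma R$ has coefficients $O(H^{K+1})$ and is divisible by $y^{K-3}$.
Also $|R(y)|\lesssim H^{K+1}|y|^{K+1}$.
Consequently,
\[
 |f(x)-I_\sigma F(y)|\lesssim H^Km^{-K-1/2}+H^{K+1}m^{3-K}
 =h^K\bigl(m^{-1/2}+hm^4\bigr)\lesssim n^{-K-1/9}.\qedhere
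\]
\end{proof}

\subsection{Two or more dimensions}
Let $d\ge2$ and $r\ge1$.
Define
\begin{equation}\label{eq_theta}
 K=\binom{r+d}{d},\qquad D=\binom{r+d}{d-1},\qquad
 \theta_{d,r}:=\frac{D-d}{d\bigl((r+3)D-d\bigr)}.
\end{equation}
Here $D$ is the number of monomials of degree $r+1$, and $dK=(r+1)D$.
Since $D\ge d(d+1)/2>d$, we have $\theta_{d,r}>0$.
The gain arises because these $D$ monomials depend on only $d$ variables.

\begin{proposition}\label{prop_multi}
There is a family of at most $N$ functions on $\Om$, with overlap at most $K$, that approximates every $f\in\calC^{r+2}$ uniformly with error $\lesssim N^{-(r+1)/d-\theta_{d,r}}$.
The functions and the coefficients are bounded independently of $N$.
\end{proposition}

\begin{proof}
For an integer $b\ge2$, put $h_i=b^{-D-d(i-1)}$ for $1\le i\le K$, and $h=h_K$.
Partition $\Om$ into cubes of side $h$, with local coordinate $y\in[0,1]^d$.
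Let $\lambda_1=1$, and let $\lambda_2,\dots,\lambda_K$ be the polynomials $1+y^\alpha$ with $1\le|\alpha|\le r$.
They form a basis of $P_r$ and take values in $[1,2]$.
With $Y(y):=(y^\alpha)_{|\alpha|=r+1}\in\R^D$, Taylor's theorem gives on each cube
\[
 f(x)=\sum_{i=1}^Kp_i\lambda_i(y)+h^{r+1}w\cdot Y(y)+O(h^{r+2}),
\]
where $p_i\in\R$ and $w\in\R^D$ are bounded and linear in $f$.

We approximate $Y(y)$ in $K$ stages, taking floors componentwise:
\begin{align*}
 z_1&=Y\bigl(h_1\lfloor y/h_1\rfloor\bigr),& e_1&=Y(y)-z_1,\\
 z_i&=h_i\bigl\lfloor e_{i-1}/(h_i\lambda_i(y))\bigr\rfloor,& e_i&=e_{i-1}-\lambda_i(y)z_i,\qquad 2\le i\le K.
\end{align*}
Then $|e_i|\lesssim h_i$.
As $y$ varies, $z_1$ takes $O(h_1^{-d})=O(b^{dD})$ values.
Each later $z_i$ takes $O((h_{i-1}/h_i)^D)=O(b^{dD})$ values.

For each cube, each $i$ and each possible value $z$ of $z_i$, store $p_i+h^{r+1}w\cdot z$.
Since $Y=\sum_i\lambda_iz_i+O(h)$, we have
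\[
 f(x)=\sum_{i=1}^K\lambda_i(y)\bigl(p_i+h^{r+1}w\cdot z_i(y)\bigr)+O(h^{r+2}).
\]
This uses $K$ stored coefficients.
Because $h^{-1}=b^{(r+2)D-d}$, their total number is $\lesssim h^{-d}b^{dD}=b^{d((r+3)D-d)}$.
Taking the largest $b$ permitted by $N$ gives the order
\[
 \frac{(r+2)\bigl((r+2)D-d\bigr)}{d\bigl((r+3)D-d\bigr)}=\frac{r+1}{d}+\theta_{d,r}.\qedhere
\]
\end{proof}

\subsection{Network structure}
The bases above are discontinuous.
The next lemma replaces them by ReLU networks and attaches them to an existing coefficient network.

\begin{lemma}\label{lem_network}
Let $\Phi$ consist of $N$ functions with overlap at most $K$.
\begin{enumerate}[label=(\roman*)]
\item For every $\delta>0$, there is a family $\widetilde\Phi$ of $N$ ReLU networks with overlap at most $K$ and $\err(\widetilde\Phi)\le\err(\Phi)+\delta$.
\item Let $\calG$ be an operator of the form \eqref{eq_operator}, with any basis and with worst-case error at most $\varepsilon$. Multiplying its coefficient vector by a fixed matrix gives an operator with basis $\Phi$ and worst-case error at most $\varepsilon+\err(\Phi)$.
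\end{enumerate}
\end{lemma}

\begin{proof}
Approximate $\Phi:\Om\to\R^N$ in $L^2$ by a function that is constant on small cubes.
Replace each of its values by a nearest vector with at most $K$ nonzero entries.
This at most doubles the error, since $\Phi(x)$ is itself such a vector.
On each cube, multiply by a cutoff that vanishes outside the open cube and equals one away from a thin boundary layer.
We may take the cutoff to be a minimum of $d$ trapezoid functions, which is a ReLU network.
This gives networks of overlap at most $K$ that are arbitrarily close to $\Phi$ in $L^2$.
Since $G(\calA)$ is bounded, its best approximations from $\Span\Phi$ can be written with uniformly bounded coefficients, and (i) follows.

For (ii), let $\Pi$ be the orthogonal projection onto $\Span\Phi$.
Then $\|G(v_0)-\Pi\calG(v_0)\|\le\|G(v_0)-\Pi G(v_0)\|+\|G(v_0)-\calG(v_0)\|$.
\end{proof}

\section{Fisher--KPP Analysis}\label{sec_kpp}
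Fix $T>0$.
From now on, $G(v_0):=v(\cdot,T)$, where
\[
 v_t-\Delta v=v-v^2\ \text{ in }\Om\times(0,T],\qquad v=0\ \text{ on }\partial\Om,\qquad v(\cdot,0)=v_0.
\]

\begin{assumption}[Initial data]\label{ass_data}
Every $v_0\in\calA$ is measurable with values in $[0,1]$.
For each nonnegative $\varphi\in C_c^\infty((0,1)^d)$, we have $s\varphi\in\calA$ for all sufficiently small $s>0$.
\end{assumption}

For example, $\calA$ may consist of the $[0,1]$-valued functions in a H\"older or Sobolev ball centered at zero, with or without homogeneous boundary conditions.

\subsection{Preparation for analysis: smoothness and richness}
The upper bounds require smooth solutions, and the lower bounds require sufficiently many different solutions.
The next two lemmas are proved in Appendices~\ref{app_smooth} and~\ref{app_jets}.

\begin{lemma}[Smoothness after a change of variables]\label{lem_smooth}
Suppose Assumption~\ref{ass_data} holds.
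The functions $G(v_0)$, $v_0\in\calA$, are uniformly Lipschitz.
For each $k$, there are a constant $C$ and an increasing polynomial bijection $\psi$ of $[0,1]$, with rational coefficients, such that every $G(v_0)\circ\Psi$ extends to a member of $C\cdot\calC^k$.
Here $\Psi(y)=(\psi(y_1),\dots,\psi(y_d))$.
\end{lemma}

\begin{lemma}[Arbitrary Taylor polynomials]\label{lem_jets}
Suppose Assumption~\ref{ass_data} holds, and let $x_0$ be the center of $\Om$.
For each $k$, every polynomial of degree at most $k$ is the degree-$k$ Taylor polynomial at $x_0$ of a function in $\Span G(\calA)$.
\end{lemma}

All our lower bounds start from the following observation.
Fix a cube $I\subset\Om$ and a vector $\gamma=(f_1,\dots,f_n)$ of functions in $\Span G(\calA)$.
Suppose $\err(\Phi)\le\varepsilon$ with $\varepsilon>0$.
By linearity, there are vectors $a_j\in\R^n$ with $\|\gamma-\sum_ja_j\Phi_j\|_{L^2}\lesssim\varepsilon$.
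Chebyshev's inequality gives a set $X\subset I$ with $|X|\ge\frac34|I|$ such that
\begin{equation}\label{eq_normal}
 |p\cdot\gamma(x)|\le\eta:=C\varepsilon
 \quad\text{whenever }x\in X,\ |p|=1,\text{ and }p\cdot a_j=0\text{ for all }j\in S(x).
\end{equation}
In proving a lower bound, we may assume that $\eta$ is small.

\subsection{Lower bounds in every dimension}

\begin{theorem}\label{thm_local}
Suppose Assumption~\ref{ass_data} holds.
Let $r\ge0$, and let $\Phi$ consist of $N$ functions with overlap at most $K<\binom{r+1+d}{d}$.
Then $\err(\Phi)\gtrsim N^{-K(r+1)}$.
If $\Phi$ is also $\Lambda$-localized, then
\[
 \err(\Phi)\ge c_\Lambda N^{-(r+1)/d}.
\]
\end{theorem}

\begin{proof}
Put $k=r+1$.
By Lemma~\ref{lem_jets}, choose $\gamma$ whose components have the degree-$k$ Taylor polynomials $(x-x_0)^\alpha$, $|\alpha|\le k$.
Let $u=p\cdot\gamma$ with $|p|=1$.
By the equivalence of norms on $P_k$, there are $l\le k$ and a unit direction $w$ with $|\partial_w^lu(x_0)|\ge2c$, where $c>0$ is independent of $p$.
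Choose a small cube $I$ about $x_0$, also independent of $p$, on which $|\partial_w^lu|\ge c$.
If $l=0$, then $|u|>\eta$ on $I$.
Otherwise, apply Lemma~\ref{lem_sublevel} on lines parallel to $w$.
In both cases, every cube $J\subset I$ of side $h$ satisfies $|\{x\in J:|u(x)|\le\eta\}|\lesssim h^{d-1}\eta^{1/k}$.

Since $\gamma$ has more than $K$ components, each active set $S$ admits a unit vector $p$ as in \eqref{eq_normal}.
Therefore
\begin{equation}\label{eq_pattern}
 |\{x\in X\cap J:S(x)=S\}|\lesssim h^{d-1}\eta^{1/k}.
\end{equation}
There are at most $(N+1)^K$ active sets.
Taking $J=I$ gives $1\lesssim N^K\eta^{1/k}$, which is the first claim.

Now suppose $\Phi$ is $\Lambda$-localized, and partition $I$ into cubes of side $h\sim N^{-1/d}$.
The set $\{\Phi_j\ne0\}$ meets $\lesssim1+h^{-d}(\diam\{\Phi_j\ne0\})^d$ cubes.
The total number of such incidences is $\lesssim(1+\Lambda)N$.
Hence at least half of the cubes meet at most $C_\Lambda$ of these sets, and at most $2^{C_\Lambda}$ active sets occur in each such cube.
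These cubes contain a part of $X$ of measure at least $|I|/4$.
Summing \eqref{eq_pattern} over them gives $1\lesssim2^{C_\Lambda}h^{-1}\eta^{1/k}$.
\end{proof}

\subsection{Lower bounds in one dimension without localization}
Let $d=1$ and fix $K\ge2$.
For $t>0$, solutions of the equation are real analytic in $x$ in the interior of the domain \cite{friedman}.
By Lemma~\ref{lem_jets}, choose $f_0,\dots,f_K\in\Span G(\calA)$ with $f_i(x_0+z)=z^i+O(z^{K+1})$.
As $\ell\to0$, the functions $\ell^{-i}f_i(x_0+\ell z)$ converge to $z^i$ uniformly on the complex disc $|z|<5$.
Let $\gamma(z)$ be the vector of these functions, and let $V$ be their complex span.

We fix $\ell$ so small that two properties hold.
The Wronskian of $\gamma$ does not vanish on $[0,1]$, and every nonzero $u\in V$ has at most $K$ zeros in $|z|\le3$.
The second property follows from Hurwitz's theorem and the compactness of the unit sphere of coefficients.
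We use \eqref{eq_normal} in this rescaled coordinate, with $I=[0,1]$.

For $0\ne u\in V$ and $x\in[0,1]$, let $\delta_1(u,x)\le\dots\le\delta_K(u,x)$ be the distances from $x$ to the nearest complex zeros of $u$, counted with multiplicity.
We set $\delta_k(u,x)=1$ if fewer than $k$ zeros lie within distance one.

\begin{lemma}[Location of clusters]\label{lem_cluster}
There are constants $c,C>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $u=p\cdot\gamma$ with $|p|=1$, then $|u(x)|\ge c\prod_{k=1}^K\delta_k(u,x)$ for all $x\in[0,1]$.
\item For every subspace $U\subset V$ of dimension $k\in\{1,\dots,K\}$, there is a set $Z_U\subset\R$ of at most $C$ points such that
\[
 \dist(x,Z_U)\le C\delta_k(u,x)\qquad\text{for all }0\ne u\in U,\ x\in[0,1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $u(z)=w(z)\prod_\zeta(z-\zeta)$, where the product is over the zeros in $|z|\le3$.
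There are at most $K$ factors.
The maximum principle on $|z|\le4$ gives $|w|\le C$ there.
Linear independence gives $\max_{[0,1]}|u|\gtrsim1$, and hence $\max_{[0,1]}|w|\gtrsim1$.
Harnack's inequality for $\log(C/|w|)$ on $|z|<3$ now gives $|w|\gtrsim1$ on all of $[0,1]$.
This proves (i).

For (ii), let $W_U$ be the Wronskian of a basis of $U$.
It is not identically zero, since the basis is analytic and linearly independent.
Define
\[
 Z_U:=\{0\}\cup\{\operatorname{Re}\zeta:W_U(\zeta)=0,\ |\zeta|\le3\}.
\]
Bases with orthonormal coefficient vectors form a compact set.
Hurwitz's theorem therefore bounds the number of points in $Z_U$ uniformly.

Suppose the distance estimate fails.
Then there are $U_n$, $u_n\in U_n$ and $x_n$ with $t_n:=\dist(x_n,Z_{U_n})>n\,\delta_k(u_n,x_n)$.
Note that $0<t_n\le1$.
Because the Wronskian of $\gamma$ does not vanish on $[0,1]$, the space $V$ has a basis $b_{i,x}$, continuous in $x$, with $b_{i,x}(x+z)=z^i+O(z^{K+1})$.
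The functions
\[
 z\mapsto t^{-i}b_{i,x}(x+tz),\qquad 0\le i\le K,\quad |z|<2,
\]
depend continuously on $(x,t)\in[0,1]^2$ if we define them to be $z^i$ at $t=0$.
They are linearly independent for every $(x,t)$.

Make the substitution $z\mapsto x_n+t_nz$ and pass to a subsequence.
In the above bases, the rescaled spaces $U_n$ converge to a $k$-dimensional space $\widetilde U$ of analytic functions.
After normalization, the rescaled $u_n$ converge to some $0\ne\widetilde u\in\widetilde U$.
They have $k$ zeros tending to the origin, so $\widetilde u$ vanishes there to order at least $k$.
Thus $W_{\widetilde U}(0)=0$, although $W_{\widetilde U}\not\equiv0$.
By the definition of $t_n$, however, the rescaled Wronskians have no zeros in $|z|<1$.
This contradicts Hurwitz's theorem.
\end{proof}

\begin{theorem}\label{thm_one}
Suppose Assumption~\ref{ass_data} holds and $d=1$.
Let $K\ge2$ and $\kappa:=\lfloor(K+1)^2/4\rfloor$.
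Then $E_K(N)\gtrsim N^{-\kappa}$ for odd $K$, and $E_K(N)\gtrsim(N\log N)^{-\kappa}$ for even $K$.
For $K=2$, we have the stronger bound
\[
 E_2(N)\gtrsim\frac1{N^2\log N}.
\]
\end{theorem}

\begin{proof}
Take $a_j\in\R^{K+1}$, $X$ and $\eta$ from \eqref{eq_normal}.
Add the $K+1$ coordinate vectors to the list of the $a_j$.
For each active set, choose $K$ linearly independent vectors from the enlarged list whose span contains the active vectors.
Denote the set chosen at $x$ by $B(x)$, and put $u_x=p\cdot\gamma$, where $p$ is a unit normal to $B(x)$.
Then $|u_x(x)|\le\eta$ on $X$.
We discard the finitely many points with $u_x(x)=0$.

\medskip
We first sort the points by their distances to the zeros.
Put $\varrho_0=1$.
For $1\le j\le K$, let $\varrho_j$ be the smallest power of two that is at least $\delta_{K+1-j}(u_x,x)$.
Write $\varrho_j=2^{-s_j}\varrho_{j-1}$, where the $s_j$ are nonnegative integers.
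This partitions $X$ into sets $X_s$, $s=(s_1,\dots,s_K)$.
Lemma~\ref{lem_cluster}(i) gives $\prod_j\varrho_j\lesssim\eta$.
Hence $X_s$ is empty unless
\begin{equation}\label{eq_weight}
 w(s):=\sum_{j=1}^K(K+1-j)s_j\ge L:=\log_2(1/\eta)-C.
\end{equation}

Let $A\subset B(x)$ have $j\ge1$ elements.
The space $\{p\cdot\gamma:p\cdot a=0\text{ for all }a\in A\}$ has dimension $K+1-j$ and contains $u_x$.
Lemma~\ref{lem_cluster}(ii) gives a set $Z_A$ of $O(1)$ points, depending only on $A$, with
\begin{equation}\label{eq_pinned}
 \dist(x,Z_A)\lesssim\varrho_j.
\end{equation}

\medskip
Next we estimate $|X_s|$ for a fixed $s$.
For a dyadic interval $J$ of length $\varrho_j$, let $\nu_j(J)$ be the number of $j$-element sets that are contained in $B(x)$ for some $x\in X_s\cap J$.
We also view $\nu_j$ as a step function on $[0,1]$.
By \eqref{eq_pinned}, each $j$-element set is counted by only $O(1)$ intervals of length $\varrho_j$.
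In particular,
\[
 \int_0^1\nu_1\,dx\lesssim N2^{-s_1}.
\]

Let $j<K$ and $|J|=\varrho_j$.
By Lemma~\ref{lem_lw}, at most $\nu_j(J)^{(j+1)/j}$ sets with $j+1$ elements are contained in some $B(x)$ with $x\in X_s\cap J$.
Each of them is counted by $O(1)$ of the $2^{s_{j+1}}$ dyadic subintervals $J'\subset J$ of length $\varrho_{j+1}$.
Thus
\begin{equation}\label{eq_shadow}
 \sum_{J'\subset J}\nu_{j+1}(J')\lesssim\nu_j(J)^{(j+1)/j}.
\end{equation}
Jensen's inequality on each $J$ gives
\[
 \int_0^1\nu_{j+1}^{1/(j+1)}\,dx\lesssim2^{-s_{j+1}/(j+1)}\int_0^1\nu_j^{1/j}\,dx.
\]
Since $\nu_K\ge1$ on $X_s$, iteration yields
\begin{equation}\label{eq_Xs}
 |X_s|\lesssim N\,2^{-\sum_{j=1}^Ks_j/j}.
\end{equation}

\medskip
We now sum over $s$.
Since $\kappa=\max_jj(K+1-j)$, we can write
\[
 \sum_j\frac{s_j}{j}=\frac{w(s)}\kappa+\sum_j\beta_js_j,\qquad \beta_j:=\frac1j-\frac{K+1-j}{\kappa}\ge0.
\]
Exactly one $\beta_j$ vanishes when $K$ is odd, and exactly two vanish when $K$ is even.
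For a fixed value $w(s)=w$, the sum of $2^{-\sum_j\beta_js_j}$ is therefore $O(1)$ in the first case and $O(w+1)$ in the second.
By \eqref{eq_weight} and \eqref{eq_Xs},
\[
 \tfrac34\le|X|\lesssim
 \begin{cases}
 N\eta^{1/\kappa},&K\text{ odd},\\
 N\eta^{1/\kappa}\log(1/\eta),&K\text{ even}.
 \end{cases}
\]
This proves the first two claims.

\medskip
Finally, let $K=2$.
For each vector $a$ in the enlarged list, place a unit mass at each point of $Z_{\{a\}}$, and call the resulting measure $\mu$.
Its total mass is $O(N)$.
By the weak-type Hardy--Littlewood maximal inequality, we can remove a set of measure at most $1/4$ from $X$ so that the remaining points satisfy
\[
 \mu([x-t,x+t])\lesssim Nt\qquad\text{for all }t>0.
\]
Define $X_s$ and $\nu_j$ using this smaller set.
By \eqref{eq_pinned}, we now have $\nu_1(J)\lesssim N\varrho_1$ for every $J$.
Using \eqref{eq_shadow}, we obtain
\[
 |X_s|\le\varrho_2\sum_{J'}\nu_2(J')\lesssim\varrho_2\sum_J\nu_1(J)^2\lesssim N^2\varrho_1\varrho_2=N^22^{-w(s)}.
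\]
At most $w+1$ pairs $s$ have $w(s)=w$.
Summing over $w\ge L$ gives $1\lesssim N^2\eta\log(1/\eta)$, and hence $\eta\gtrsim N^{-2}/\log N$.
\end{proof}

\subsection{Full operator approximation}

\begin{theorem}\label{thm_main}
Suppose Assumption~\ref{ass_data} holds.
Let $d,r\ge1$, and let $K=\binom{r+d}{d}$.
\begin{enumerate}[label=(\roman*)]
\item If $d=r=1$, then $E_2(N)\sim N^{-2}/\log N$.
\item If $d=1$ and $r\ge2$, then
\[
 (N\log N)^{-\lfloor(K+1)^2/4\rfloor}\lesssim E_K(N)\lesssim N^{-K-1/9}.
\]
The logarithm can be omitted when $K$ is odd.
\item If $d\ge2$, then, with $\theta_{d,r}>0$ from \eqref{eq_theta},
\[
 N^{-K(r+1)}\lesssim E_K(N)\lesssim N^{-(r+1)/d-\theta_{d,r}}.
\]
\end{enumerate}
All the upper bounds are attained by ReLU basis networks of overlap at most $K$.
In (ii) and (iii), each basis network can be chosen to have size $(\log N)^{O(1)}$.
\end{theorem}

\begin{proof}
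The lower bounds are Theorems~\ref{thm_local} and~\ref{thm_one}.
For the upper bounds, take $\Psi$ from Lemma~\ref{lem_smooth} with $k=r+2$.
Apply Proposition~\ref{prop_two}, \ref{prop_three} or~\ref{prop_multi} to the functions $G(v_0)\circ\Psi$, and compose the resulting basis with $\Psi^{-1}$.
This preserves the overlap.
It increases the $L^2$ error by at most a constant factor, since $\det D\Psi$ is bounded.
Lemma~\ref{lem_network}(i) gives ReLU networks.
The size bound is proved in Appendix~\ref{app_size}.
\end{proof}

\begin{corollary}[Improving the $P_1$ neural operator]\label{cor_zhang}
Suppose Assumption~\ref{ass_data} holds, together with the hypotheses of \cite[Theorem~1]{zhang} with spatial order two.
For small $\varepsilon$, there is a neural operator with worst-case $L^2$ error $\lesssim\varepsilon$ whose $N$ ReLU basis networks have overlap at most $d+1$, where
\[
 N\lesssim\bigl(\varepsilon\log(1/\varepsilon)\bigr)^{-1/2}\quad(d=1),\qquad
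 N\lesssim\varepsilon^{-\frac{d(4d+2)}{9d+3}}\quad(d\ge2).
\]
Its coefficient network differs from that of \cite{zhang} only in the last affine layer.
For $d=1$, this order of $N$ is optimal among all operators \eqref{eq_operator} of overlap at most two.
In every dimension, uniformly localized bases of overlap at most $d+1$ require $N\gtrsim\varepsilon^{-d/2}$.
\end{corollary}

\begin{proof}
The cited theorem provides an operator of the form \eqref{eq_operator} with a ReLU coefficient network and error $\lesssim\varepsilon$.
Apply Lemma~\ref{lem_network}(ii) with the basis from Theorem~\ref{thm_main} for $r=1$, and absorb the matrix into the last affine layer.
For $d\ge2$, the exponent follows from $2/d+\theta_{d,1}=(9d+3)/(d(4d+2))$.
The last two claims follow from Theorems~\ref{thm_one} and~\ref{thm_local}.
\end{proof}

In the plane, for example, $\varepsilon^{-1}$ becomes $\varepsilon^{-20/21}$.
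For $d\ge2$, even the total size of the new basis networks is $o(\varepsilon^{-d/2})$.

\begin{remark}[What bounded overlap costs]
By Lemma~\ref{lem_smooth}, global bases can attain any algebraic order: one may use polynomials in $\Psi^{-1}(x)$.
Theorem~\ref{thm_local} shows that every fixed overlap limits the order.
Thus localization simplifies the control of the basis-network error in \cite{zhang}, but it forces a number of basis functions that is polynomial in $1/\varepsilon$.
\end{remark}

\section{Conclusion}
We asked how far the basis of a finite element neural operator can be improved when its overlap is kept fixed.
For the Fisher--KPP operator under Assumption~\ref{ass_data}, localized bases cannot beat the finite element order.
With arbitrary supports, one-dimensional hat functions are improved by exactly a logarithm, and every other Lagrange element of degree $r\ge1$ is improved by a power.
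These are asymptotic approximation results, and we do not claim that training finds such bases.
We have not determined the optimal exponent outside the case $d=r=1$.
The first open case is overlap three in one dimension, where it lies between $28/9$ and $4$.

\section{Appendix}\label{sec_appendix}

\subsection{Proof of Lemma~\ref{lem_smooth}}\label{app_smooth}
The comparison principle gives $0\le v\le1$.
Let $\bar v$ be the extension of $v$ that is odd and $2$-periodic in each variable.
In the sense of distributions,
\[
 \bar v_t-\Delta\bar v=\bar v-\chi\bar v^2,\qquad \chi(x)=\prod_{i=1}^d\operatorname{sign}\sin(\pi x_i).
\]
On cylinders $Q_\varrho=B_\varrho(x)\times(t-\varrho^2,t]$, we use the standard interior estimate
\begin{equation}\label{eq_gradient}
 \|\nabla w\|_{L^\infty(Q_{\varrho/2})}\lesssim\varrho^{-1}\|w\|_{L^\infty(Q_\varrho)}+\varrho\|w_t-\Delta w\|_{L^\infty(Q_\varrho)}.
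\end{equation}
It follows by splitting $w$ into a heat potential and a solution of the heat equation.
It gives $|\nabla\bar v|\lesssim1$ for $T/2\le t\le T$, which proves the Lipschitz claim.

Fix an interior point $x$ and an index $i$.
Put $s=\min\{x_i,1-x_i\}$ and $\varrho=s\min\{1,\sqrt T\}$.
On the cylinder $Q_\varrho$ at $(x,T)$, the function $\chi$ does not depend on $x_i$.
Also $|\bar v|\lesssim s$ there, because $\bar v$ vanishes when $x_i\in\Z$.
We claim that
\begin{equation}\label{eq_conormal}
 |\partial_i^j\bar v|\le C_js^{1-j}\quad\text{on }Q_{2^{-j}\varrho},\qquad j\ge0.
\end{equation}
If this holds up to order $j$, Leibniz's rule bounds $\partial_i^j(\bar v-\chi\bar v^2)$ by $Cs^{1-j}$.
Applying \eqref{eq_gradient} to $w=\partial_i^j\bar v$ gives the next order.

We now use a periodizing substitution from numerical integration \cite{sloanjoe}.
Let $q=k+d+1$, and define $\psi(y)=c\int_0^yt^{q-1}(1-t)^{q-1}\,dt$ with $\psi(1)=1$.
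If $x=\Psi(y)$ and $t=\min\{y_i,1-y_i\}$, then $s\sim t^q$ and $|\psi^{(l)}(y_i)|\lesssim t^{q-l}$ for $1\le l\le q$.
For $f=G(v_0)\circ\Psi$, the chain rule and \eqref{eq_conormal} give
\[
 |\partial_i^lf(y)|\lesssim t^{q-l},\qquad 0\le l\le q.
\]
We may therefore integrate by parts $q$ times in any one variable without boundary terms.
The Fourier coefficients of $f$ on the unit cube satisfy $|\widehat f(n)|\lesssim(1+|n|)^{-q}$.
Since $q>k+d$, the periodic extension of $f$ is bounded in $C^k(\R^d)$, uniformly in $v_0$.\qed

\subsection{Proof of Lemma~\ref{lem_jets}}\label{app_jets}
It suffices to show that a functional $\mathcal L(f)=\sum_{|\alpha|\le k}c_\alpha\partial^\alpha f(x_0)$ that vanishes on $G(\calA)$ is zero.
Let $\varphi\in C_c^\infty((0,1)^d)$ be nonnegative, and let $v_s$ be the solution with data $s\varphi$.
Then $u=v_s/s$ solves $u_t-\Delta u=u-su^2$ with data $\varphi$, and $0\le u\le e^T\|\varphi\|_\infty$.
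By Duhamel's formula, $u(\cdot,T)$ converges uniformly to $e^Te^{T\Delta}\varphi$ as $s\to0$, where $e^{t\Delta}$ is the Dirichlet heat semigroup.
Repeated use of \eqref{eq_gradient} bounds all spatial derivatives near $x_0$ uniformly in $s$.
The convergence therefore holds in $C^k$ near $x_0$, and $\mathcal L(e^{T\Delta}\varphi)=0$.

The functional $\mathcal L\circ e^{T\Delta}$ is continuous on $L^2(\Om)$, and the nonnegative test functions span a dense subspace.
Hence this functional is zero, so $\mathcal L$ vanishes on every eigenfunction $\prod_i\sin(\pi n_ix_i)$.
The sine series of a test function converges in $C^k$.
Thus $\mathcal L$ vanishes on all test functions, and every $c_\alpha$ is zero.\qed

\subsection{Size of the basis networks}\label{app_size}
Let $\Phi$ be the family from Proposition~\ref{prop_three} or~\ref{prop_multi}, and let $B=\lceil C\log_2N\rceil$ with $C$ large.
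At a point with $B$ binary digits per coordinate, the active indices and their weights can be computed in time polynomial in $B$.
In Proposition~\ref{prop_multi}, this takes a bounded number of rational operations and floors.
In Proposition~\ref{prop_three}, we choose $q$ by bisection, evaluating $\varphi$ to accuracy $1/m$ with rational operations and at most one square root.
The weights then come from a $K\times K$ rational linear system.

Partition $\Om$ into dyadic cubes of side $2^{-B}$.
From the corner $\bar x$ of a cube, compute by bisection a $B$-digit point $\bar y$ with $|\Psi(\bar y)-\bar x|\lesssim2^{-B}$.
On this cube, let $\Phi_j^*$ equal $\Phi_j(\bar y)$ rounded toward zero to a multiple of $2^{-B}$.
The family $\Phi^*$ has overlap at most $K$ and is bounded by a constant $M$.
The solutions are uniformly Lipschitz and the coefficients are bounded, so the uniform error increases by $O(2^{-B})$.

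Each $\Phi_j^*$ is computed from the digits of $\bar x$ in polynomial time, and hence by a Boolean circuit of size $B^{O(1)}$.
Each gate is represented exactly by $O(1)$ ReLU units.
To extract the digits, put $\clip(t)=\relu(t)-\relu(t-1)$ and $\delta=2^{-3B}$, and iterate
\[
 t_0=x_i,\qquad b_l=\clip\bigl((t_{l-1}-\tfrac12)/\delta\bigr),\qquad t_l=2t_{l-1}-b_l,\qquad 1\le l\le B.
\]
This is exact whenever $\dist(x_i,2^{-B}\Z)\ge\delta$.
Let $g_j$ be the resulting network for $\Phi_j^*$.

On $[0,1]$, the function $\dist(\cdot,2^{-B}\Z)$ is a multiple of an iterated tent map, so it is a ReLU network of size $O(B)$ \cite{yarotsky}.
Define
\[
 \zeta(x)=\min_{1\le i\le d}\clip\bigl(\dist(x_i,2^{-B}\Z)/\delta-1\bigr),\qquad
 \widetilde\Phi_j=\max\bigl\{-M\zeta,\min\{g_j,M\zeta\}\bigr\}.
\]
Where $\zeta=0$, every $\widetilde\Phi_j$ vanishes.
Where $\zeta>0$, the digits are correct, so $|\widetilde\Phi_j|\le|\Phi_j^*|$.
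The overlap is therefore at most $K$ at every point.
Moreover, $\widetilde\Phi=\Phi^*$ outside a set of measure $O(2^{-2B})$.
The additional $L^2$ error is $O(2^{-B})$, which is negligible for large $C$.
Each $\widetilde\Phi_j$ has size $B^{O(1)}=(\log N)^{O(1)}$.\qed

\end{document}
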